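\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Error Floor of Feedforward Networks\\ with Broadcast Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes decide between two hypotheses one after another. Each sees a private signal and corrupted broadcasts of the last $m$ decisions. Zhang, Chong, Pezeshki, and Moran showed that the error probability then stays above a positive floor. We ask how low this floor can be made, and prove that it is $\exp(-m(E^*+o(1)))$ for an explicit exponent $E^*$ that does not depend on the private signals. For erasure with probability $p$, the exponent is $\log(1/p)$, as if every predecessor knew the truth. Flipping with probability $q$ behaves differently: $E^*$ is the binary divergence $D(r\|q)$ at the point $r\in(q,1/2)$ where $D(r\|1-q)=2D(r\|q)$. This is strictly less than the Chernoff information of the channel and strictly more than two thirds of it. For every finite channel with positive transition probabilities, we find the whole tradeoff between the Type~I and Type~II exponents. For these channels we also show that if node $k$ hears about $c\log k$ predecessors, then the best polynomial decay exponent of the error probability is $\min(cE^*,1)$.
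\end{abstract}

\section{Introduction}

Nodes $a_1,a_2,\ldots$ decide in turn between hypotheses $H_0$ and $H_1$. Node $a_k$ has a private signal $X_k$ and hears the broadcasts of its $m_k$ immediate predecessors. Its decision $d_k$ passes through a noisy channel, and every successor within range receives the same corrupted symbol $\hat d_k$. This model is due to Zhang, Chong, Pezeshki, and Moran~\cite{ZCPM}. They proved that with bounded memory, erasure and flipping each prevent the error probability from tending to zero. We ask for the size of the resulting \emph{error floor}. Equivalently, how much memory does a network need to hold its error probability below a given level indefinitely?

In a sensor network, the broadcasts within range are the only place where past measurements are stored. They form a memory that noise rewrites continually. In a population of customers who read recent reviews, the same memory consists of opinions on which people have acted. In both cases, a node can write a dissent into the memory only by making a decision that is probably wrong.

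A natural benchmark is a network in which all $m$ predecessors know the truth. The error probability is then $e^{-m(C+o(1))}$, where $C$ is the Chernoff information of the channel. Under flipping this benchmark is out of reach, for the following informal reason. Suppose that the error probability is $e^{-mE}$. Questioning a correct consensus causes errors, so a consensus can be questioned only about once in $e^{mE}$ steps. A wrong consensus therefore lasts that long, and it must arise at a rate of at most $e^{-2mE}$. But the nodes must also tolerate any noise that is more likely than $e^{-mE}$. So the channel starts a wrong consensus whenever it produces a window within divergence $E$ of one. We show that these requirements determine the exponent exactly.

\subsection{Related Work}

Cover~\cite{Cover} and Hellman and Cover~\cite{HC} initiated the study of hypothesis testing with a finite, noiseless memory. Drakopoulos, Ozdaglar, and Tsitsiklis~\cite{DOT} showed that, with perfect broadcasts and designed rules, two predecessors suffice for a vanishing error probability even when likelihood ratios are bounded. Peres \emph{et al.}~\cite{PRSS} found the optimal rate $1/k$ in a model with discrete signals, a full noiseless history, and nodes that occasionally follow their own signals. From \cite{HC} and \cite{DOT} we take the idea of reopening a decision only rarely.

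The closest work is~\cite{ZCPM}. Its bounded-memory proofs give lower bounds of order $p^m$ for erasure and $q^m$ for flipping, without upper bounds. For growing memory, it obtains the rate $k^{-1/2}$ under erasure from memory of order $\sqrt k$, and it proves learning under flipping from the full history. Zhao~\cite{Zhao} recently characterized, through Hellinger affinities, when Bayesian agents learn from garbled histories. His necessity argument compares two unanimous histories, which is the benchmark described above. Our converse for flipping is exponentially stronger than that comparison.

In the relaying problem of Huleihel, Polyanskiy, and Shayevitz~\cite{HPS} and of Jog and Loh~\cite{JL}, a teacher passes on a noisy bit and is not penalized for what it transmits. Ling and Scarlett~\cite{LS} showed that no exponent is lost there. Like them, we encode a real number as the fraction of ones in a block. Because all successors hear the same symbol, our nodes can also react to channel outputs, as in Berlekamp's feedback codes~\cite{Ber}. The tradeoff between two divergences that appears in our formula is Hoeffding's~\cite{Hoe}, and our use of path costs follows Freidlin and Wentzell~\cite{FW}. To our knowledge, the exponent of the floor has not been determined before for either kind of failure.

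\subsection{Contributions}

We optimize over all decision rules, as in~\cite{DOT}, and obtain the following results.
\begin{itemize}
\item[1)] \emph{Random erasure}: The floor has exponent $\log(1/p)$. Logarithmic memory suffices for every polynomial decay exponent below $1$ (Theorem~\ref{thm:erasure}).
\item[2)] \emph{Random flipping}: We find the region of achievable pairs of Type~I and Type~II exponents, and hence the exponent of the floor (Theorem~\ref{thm:flip}). We also find the optimal polynomial exponent for every logarithmic memory size (Theorem~\ref{thm:log}).
\end{itemize}
All results hold for bounded and unbounded likelihood ratios alike. The strategies in~\cite{ZCPM} form a narrower class, in which the joint likelihood ratio is compared with a threshold that depends only on $k$. Our lower bounds on the error probability apply to that class. We do not claim that it attains them.

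\section{Preliminaries}

We write $\pi_j>0$ for the prior probability of $H_j$ and $\mathbb P_j$ for probability under $H_j$. The error probability of $a_k$ is $\mathbb P_e^k=\pi_0\mathbb P_0(d_k=1)+\pi_1\mathbb P_1(d_k=0)$. Logarithms are natural. The following assumptions and notation are used throughout.

\begin{enumerate}
\item Under $H_j$, the private signals are i.i.d.\ with law $\mathbb P_j^X$. The two laws are distinct and mutually absolutely continuous. Let $L_X=d\mathbb P_1^X/d\mathbb P_0^X$.

\item The channel is memoryless, with a finite output alphabet $\mathcal Y$. If $d_k=j$, then $\hat d_k$ has law $V_j$, where $V_0\ne V_1$. We consider two classes. The \emph{erasure channel} erases either input with probability $p\in(0,1)$ and otherwise delivers it. A \emph{flipping channel} is any channel with $V_j(y)>0$ for all $j$ and $y$. This class includes symmetric flips, asymmetric flips, and flips combined with erasures. We put $M_r=(1-r)V_0+rV_1$ for $r\in[0,1]$.

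\item A \emph{strategy} specifies each $d_k$ as a function of $k$, $X_k$, the last $m_k$ broadcasts, and possibly private randomness. \emph{Memory $m$} means $m_k=\min(m,k-1)$.

\item The \emph{error floor} is
\[
\mathcal E(m)=\inf\ \limsup_{k\to\infty}\mathbb P_e^k,
\]
where the infimum is over strategies with memory $m$. For a growing sequence $\{m_k\}$, the \emph{optimal polynomial exponent} is the supremum of all $a$ for which some strategy has $\mathbb P_e^k=O(k^{-a})$.

\item For distributions on $\mathcal Y$, $\|\cdot\|$ is the $\ell^1$ norm and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The \emph{type} of a string is its empirical distribution. Strings of length $n$ have at most $(n+1)^{|\mathcal Y|}$ types. Under i.i.d.\ sampling from $V$, each such type $Q$ has probability between $(n+1)^{-|\mathcal Y|}e^{-nD(Q\|V)}$ and $e^{-nD(Q\|V)}$ \cite[Sec.~11.1]{CT}.

\item A pair of positive numbers $(E_0,E_1)$ is \emph{admissible} if, for every $Q$ and for $j=0,1$,
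\begin{equation}
D(Q\|V_j)\le E_j\quad\Longrightarrow\quad D(Q\|V_{1-j})>E_0+E_1.
\label{eq:adm}
\end{equation}
By compactness and lower semicontinuity, the admissible pairs form an open set. A pair $(E,E)$ with $E>0$ is admissible exactly when $E<E^*$, where
\begin{equation}
E^*=\min_{j=0,1}\ \min_Q\ \max\Big\{D(Q\|V_j),\ \tfrac12 D(Q\|V_{1-j})\Big\}.
\label{eq:Estar}
\end{equation}
\end{enumerate}

\section{Decision Strategy}

In this section we construct one strategy that serves for both classes of failures.

\begin{Prop}\label{prop:ach}
Consider an erasure channel or a flipping channel.
\begin{itemize}
\item[(i)] If $(E_0,E_1)$ is admissible, then for all large $m$ there is a deterministic strategy with memory $m$ such that
\begin{equation}
\limsup_{k\to\infty}\mathbb P_j(d_k\ne j)\le e^{-mE_j},\qquad j=0,1.
\label{eq:ach}
\end{equation}
\item[(ii)] If $m_k/\log k\to c\in(0,\infty)$, then the optimal polynomial exponent is at least $\min(cE^*,1)$.
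\end{itemize}
\end{Prop}

The nodes maintain a consensus as long as channel noise can explain what they hear. Otherwise they vote \emph{against} whichever consensus is closer to forming. This makes it hard for noise to forge a consensus. The exception is a slow route to consensus, each step of which needs fresh support from private signals.

\subsection{Construction}

Fix an admissible pair. We first replace the divergences by finite functions that vanish on typical noise.

\begin{lemma}\label{lem:F}
For every sufficiently small $\tau>0$ there are continuous convex functions $F_0,F_1$ on the distributions on $\mathcal Y$ such that, for $j=0,1$:
\begin{itemize}
\item[(a)] $0\le F_j\le D(\cdot\|V_j)$, and $F_j=0$ in a neighborhood of $V_j$.
\item[(b)] On the set where $D(\cdot\|V_j)$ is finite, $F_j\ge D(\cdot\|V_j)-2\tau$. At some point of this set, $F_j>E_j$.
\item[(c)] If $F_j(Q)\le E_j+\tau$, then $F_{1-j}(Q)>E_0+E_1$.
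\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

Let $\Delta=\max_{j,Q}F_j(Q)$, and define the \emph{score}
\[
\phi=F_0/E_0-F_1/E_1,\qquad h=\max_Q|\phi(Q)|.
\]
By (a), (c), and convexity, $\phi(M_r)$ is nondecreasing in $r$, negative at $r=0$, and positive at $r=1$. Fix $r^*\in(0,1)$ with $\phi(M_{r^*})=0$. Fix $\Gamma\ge1$ such that
\begin{equation}
\Gamma/E_j-1/E_{1-j}\ge h+2,\qquad j=0,1.
\label{eq:Gamma}
\end{equation}

\subsubsection{Frames}
Divide the nodes into consecutive \emph{frames}, each with $n$ \emph{data nodes} and $\lceil\tau n\rceil$ \emph{probe nodes}. A frame is sent at \emph{level} $r$ if its first $\lfloor rn\rfloor$ data nodes decide $1$ and its other data nodes decide $0$. Let $Q_t$ be the type of the broadcasts of the data nodes in frame $t$.

The probe nodes of a frame either all make the same prescribed decision, or they \emph{probe}, meaning that each decides $1$ exactly when $L_X(X_k)>1$. When they probe under $H_j$, their broadcasts are i.i.d.\ with law $M_{s_j}$, where $s_j=\mathbb P_j(L_X>1)$ and $0<s_0<s_1<1$. Let $3\nu$ be the least distance between two of $V_0,M_{s_0},M_{s_1},V_1$. The \emph{verdict} of a frame is $j$ if the type of its probe broadcasts is within $\nu$ of $M_{s_j}$, and is \emph{blank} otherwise.

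Under $H_j$, the \emph{expected verdict} is $j$ in a probing frame and blank in any other frame. By Hoeffding's inequality, there is $\kappa>0$ such that, for large $n$, an unexpected verdict has conditional probability at most $e^{-\kappa n}$.

\subsubsection{Parameters}
Put $C_1=\Gamma+1+\Delta+\Delta(E_0+E_1)/\kappa$. Choose an integer $K\ge2$ so large that, with $\alpha_j=KE_j$,
\[
K\tau>C_1,\qquad \min(\alpha_0,\alpha_1)\ge\Gamma+\Delta+1.
\]
Let $B=(\alpha_0+\alpha_1)/\kappa$. Choose $\epsilon>0$ so small that $F_j=0$ within distance $\epsilon$ of $V_j$, and
\begin{equation}
\|Q-Q'\|\le2\epsilon(B+K)\ \Longrightarrow\ |f(Q)-f(Q')|\le\frac1{2K}\quad\text{for } f=F_0,F_1,\phi.
\label{eq:eps}
\end{equation}
All of these parameters stay fixed as $n\to\infty$.

\subsubsection{States}
The \emph{state} $w_t$ consists of the types and verdicts of frames $t-K+1,\ldots,t$. For a string $u$ of frames, let $I_j(u)$ be the sum of $F_j$ over their types. Convexity and Lemma~\ref{lem:F}(c) show that every string $w$ of $K$ frames satisfies
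\begin{equation}
I_j(w)\le\alpha_j+1\quad\Longrightarrow\quad I_{1-j}(w)>\alpha_0+\alpha_1.
\label{eq:sep}
\end{equation}
We say that a state $w$
\begin{itemize}
\item is \emph{$j$-quiet} if $I_j(w)\le\alpha_j$;
\item is \emph{$j$-settled} if $I_j(w)=0$ and all its verdicts are blank;
\item \emph{leans to $j$} if some suffix $u$ of $w$ has $I_j(u)\le\alpha_j+1$ and $I_{1-j}(u)>\alpha_{1-j}+\Gamma$;
\item is \emph{steady} if any two consecutive types in it are within $2\epsilon$ of each other.
\end{itemize}
By \eqref{eq:sep}, no state is both $0$-quiet and $1$-quiet. No state leans both ways, since each of the two suffixes would have to be longer than the other. By \eqref{eq:Gamma}, a suffix that makes a state lean to $1$ has total score above $h+2$. One that makes it lean to $0$ has total score below $-h-2$.

\subsubsection{Rules}
All nodes in the first $K$ frames decide $0$. Afterwards, frame $t+1$ follows the first applicable rule below. The probe nodes probe under every rule except R1.
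\begin{itemize}
\item[R1] (\emph{Agree}) If $w_t$ is $j$-quiet, every node of the frame decides $j$. The level is thus $j$.
\item[R2] (\emph{Climb}) If $w_t$ is steady, all its verdicts are $1$, and $\|Q_t-M_r\|\le\epsilon$ for some $r\in[r^*,1]$, the level is the largest such $r$.
\item[R3] (\emph{Descend}) If $w_t$ is steady, all its verdicts are $0$, and $\|Q_t-M_r\|\le\epsilon$ for some $r\in[0,r^*]$, the level is the smallest such $r$.
\item[R4] (\emph{Oppose}) The level is $0$ if $w_t$ leans to $1$, is $1$ if $w_t$ leans to $0$, and is $r^*$ otherwise.
\end{itemize}
These rules need memory at most $(K+1)(n+\lceil\tau n\rceil)$. Under either hypothesis, $\{w_t\}$ is a Markov chain.

When R3 applies, every type in $w_t$ is within $2\epsilon K$ of some $M_r$ with $r\le r^*$. By \eqref{eq:eps}, every suffix then has score at most $1/2$, so $w_t$ does not lean to $1$. A $0$-quiet state does not lean to $1$ either. Consequently:
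\begin{equation}
\text{if $w_t$ leans to $1$ and is not $1$-quiet, then frame $t+1$ follows R2 or has level $0$.}
\label{eq:oppose}
\end{equation}

\subsection{Error Probability}

We work under $H_0$. The analysis under $H_1$ is the same with the labels exchanged. Call a frame \emph{typical} if it has the expected verdict and its type is within $\epsilon/2$ of $M_r$, where $r$ is its level. There is $\kappa'>0$ such that, for large $n$ and from any state, the next frame is atypical with probability at most $e^{-\kappa'n}$.

We first show that disagreement ends quickly.

\begin{lemma}\label{lem:settle}
There is $L_0$, independent of $n$, such that any $L_0$ consecutive typical frames end in a settled state, whatever the initial state. A typical frame keeps a $j$-settled state $j$-settled.
\end{lemma}
\begin{IEEEproof}
A typical frame sent from a $j$-quiet state has $F_j=0$ and a blank verdict. Hence the state remains $j$-quiet, becomes $j$-settled within $K$ frames, and stays so. It remains to bound the length of a typical run that meets no quiet state. All new verdicts in such a run are $0$, so R2 is not used after its first frame.

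Suppose that R3 is used, at level $r$. The new type is within $\epsilon/2$ of $M_r$ and within $2\epsilon$ of the previous type, so R3 applies again. Because $\|M_r-M_{r'}\|\le2|r-r'|$, the next level is at most $\max(r-\epsilon/4,0)$. Thus the level reaches $0$, and $K$ frames later the state is $0$-quiet. This takes a bounded number of frames.

Finally, consider consecutive typical frames that follow R4, and number them $1,2,\ldots$. Let $r_i\in\{0,r^*,1\}$ be their levels, and put $\Phi_s=\sum_{i\le s}\phi(M_{r_i})$. This sum moves down at level $0$, moves up at level $1$, and stays fixed at level $r^*$. Each move has size at most $h$. For $s\ge K$, let $\underline\Phi_s$ and $\overline\Phi_s$ be the minimum and maximum of $\Phi_{s-K},\ldots,\Phi_s$.

If frame $s+1$ has level $0$, then some suffix of $w_s$ has score above $h+2$. By \eqref{eq:eps}, $\Phi_s\ge\underline\Phi_s+h+1$, so $\Phi_{s+1}\ge\underline\Phi_s+1$. Likewise, an upward move ends at or below $\overline\Phi_s-1$. Hence $\underline\Phi_s$ never decreases and $\overline\Phi_s$ never increases. After a downward move from time $s$, all later values are at least $\underline\Phi_s+1$, so $\underline\Phi_{s+K+1}\ge\underline\Phi_s+1$. An upward move lowers $\overline\Phi$ in the same way.

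While R4 continues, every $K$ consecutive frames contain a move, because $K$ typical frames at level $r^*$ lead to R1 or R3. Therefore $\overline\Phi-\underline\Phi$, which starts at no more than $Kh$, falls by at least $1$ every $2K+1$ frames. This bounds the length of the run.
\end{IEEEproof}

Next we bound the chance that noise forges a consensus. A \emph{path} is a sequence of types and verdicts following a given initial state. The rules determine its levels. Its \emph{cost} is the sum of $F_0(Q_t)$ over its frames of level $0$, plus $\kappa$ for each verdict equal to $1$. Given the state, the data and probe broadcasts of the next frame are independent. Hence, for large $n$,
\begin{equation}
\mathbb P_0(\text{a given path}\mid\text{initial state})\le e^{-n\cdot\mathrm{cost}}.
\label{eq:path}
\end{equation}

\begin{lemma}\label{lem:barrier}
Consider a path from a $0$-settled state $w_0$.
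\begin{itemize}
\item[(a)] If it reaches a state that is not $0$-quiet, its cost exceeds $\alpha_0$.
\item[(b)] If it reaches a $1$-quiet state, its cost is at least $\alpha_0+\alpha_1-C_1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
In the first state that is not $0$-quiet, each frame either belongs to $w_0$, and so has $F_0=0$, or was sent at level $0$. This proves (a).

For (b), stop the path at its first $1$-quiet state $w_T$. We may assume that the cost is at most $\alpha_0+\alpha_1$, so that at most $B$ verdicts equal $1$. Call a frame $s$ that follows R2 \emph{smooth} if $\|Q_s-Q_{s-1}\|\le2\epsilon$, and \emph{rough} otherwise. Every R2 frame is immediately preceded by $K$ verdicts equal to $1$, so there are at most $B$ smooth frames. If $s$ is rough, then $w_s,\ldots,w_{s+K-2}$ are not steady, and R2 is not used again before frame $s+K$. The rough frames are therefore preceded by disjoint sets of $K$ verdicts equal to $1$. Their number is at most $B/K=(E_0+E_1)/\kappa$.

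Delete the smooth frames, and let $\tilde w_s$ be the string of the last $K$ surviving frames up to time $s$, counting those of $w_0$. At a surviving frame, $w$ and $\tilde w$ both shift and append the same type. At a smooth frame, $\tilde w$ is unchanged and the type in each position of $w$ moves by at most $2\epsilon$. So corresponding types in $w_s$ and $\tilde w_s$ are always within $2\epsilon B$. By \eqref{eq:eps}, the values of $I_j$ on corresponding suffixes differ by at most $1/2$.

In particular, $I_1(\tilde w_T)\le\alpha_1+1/2$, and \eqref{eq:sep} gives $I_0(\tilde w_T)>\alpha_0+\alpha_1$. Let $u$ be the shortest prefix of $\tilde w_T$ with $I_0(u)>\alpha_0+\Gamma+1/2$, and let $t$ be the time of its last frame. For $t\le s\le T$, the frames of $\tilde w_T$ sent by time $s$ form a suffix of $\tilde w_s$. This suffix has $I_1\le\alpha_1+1/2$ and $I_0>\alpha_0+\Gamma+1/2$. Hence $w_s$ leans to $1$.

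Since $w_t$ is not $0$-quiet, part (a) shows that the cost up to time $t$ exceeds $\alpha_0$. By \eqref{eq:oppose}, each surviving frame after $t$ is rough or has level $0$. The cost after time $t$ is therefore at least
\[
I_0(\tilde w_T)-I_0(u)-\Delta\frac{E_0+E_1}{\kappa}\ \ge\ \alpha_1-C_1,
\]
where we used $I_0(u)\le\alpha_0+\Gamma+1/2+\Delta$.
\end{IEEEproof}

The last lemma bounds the rate of recovery from a wrong consensus.

\begin{lemma}\label{lem:recover}
Fix $L\ge2L_0+K$. For large $n$ and any initial state, the state $L$ frames later is $0$-settled with probability at least $e^{-nK(E_1+4\tau)}$.
\end{lemma}
\begin{IEEEproof}
Any bounded number of frames are all typical with probability tending to one. By Lemma~\ref{lem:settle}, it suffices to go from a $1$-settled state to a $0$-settled state in $K+L_0$ frames with probability at least $e^{-nK(E_1+3\tau)-o(n)}$.

By Lemma~\ref{lem:F}(a),(b) and continuity, for large $n$ there is a type $Q$ with
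\[
E_1<F_1(Q)<E_1+\min(\tau,E_1/K),\qquad D(Q\|V_1)\le E_1+3\tau.
\]
Require the next $K$ frames to have such a type and blank verdicts, and call them the \emph{trigger}. The state remains $1$-quiet until the last of them has been sent, and then it is not $1$-quiet. So the trigger has probability at least $e^{-nK(E_1+3\tau)-o(n)}$.

We claim that typical frames after the trigger never lead to a $1$-quiet state. Lemma~\ref{lem:settle} then completes the proof. Suppose that $w_T$ is the first such state. Trigger frames have $F_1>E_1$, and so do frames with $F_0=0$, by Lemma~\ref{lem:F}(c). As $I_1(w_T)\le KE_1$, the state $w_T$ contains a frame sent after the trigger with $F_0>0$. Let $s$ be the last such frame.

Frame $s$ is typical, so its level is not $0$. It does not follow R2, since no verdict is $1$. By \eqref{eq:oppose}, $w_{s-1}$ does not lean to $1$. The part of $w_T$ before $s$ is a suffix of $w_{s-1}$ with $I_1\le\alpha_1$, so it has $I_0\le\alpha_0+\Gamma$. Thus $I_0(w_T)\le\alpha_0+\Gamma+\Delta<\alpha_0+\alpha_1$, contrary to \eqref{eq:sep}.
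\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
By Lemma~\ref{lem:settle}, the probability of meeting no settled state in $RL_0$ consecutive frames is at most $(L_0e^{-\kappa'n})^R$. Fix $L=RL_0\ge2L_0+K$ such that this is at most $e^{-n(\alpha_0+\alpha_1)}$ for large $n$.

Let $Z_t=0$ if the most recent settled state up to time $t$ is $0$-settled. Let $Z_t=1$ otherwise, including when there has been none. Put $x_t=\mathbb P_0(Z_t=1)$. A change of $Z$ from $0$ to $1$ at a given time requires one of two events: the preceding $L$ states are all unsettled, or a path of at most $L$ frames has just led from a $0$-settled state to a $1$-quiet state. There are only polynomially many paths of this length from each state. By \eqref{eq:path} and Lemma~\ref{lem:barrier}(b), the change has probability at most $e^{-n(\alpha_0+\alpha_1-C_1)+o(n)}$. With Lemma~\ref{lem:recover} and $K\tau>C_1$, this gives, for large $n$,
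\begin{equation}
x_{t+L}\le\big(1-e^{-nK(E_1+4\tau)}\big)x_t+e^{-nK(E_0+E_1-\tau)}.
\label{eq:rec}
\end{equation}
The same reasoning with Lemma~\ref{lem:barrier}(a) shows that every node $a_k$ in frame $t+1$ has
\begin{equation}
\mathbb P_0(d_k=1)\le\mathbb P_0(w_t\text{ is not $0$-quiet})\le x_t+e^{-nK(E_0-\tau)}.
\label{eq:err}
\end{equation}
Hence $\limsup_k\mathbb P_0(d_k=1)\le2e^{-nK(E_0-5\tau)}$, and the corresponding bound holds under $H_1$.

Take the largest $n$ with $(K+1)(n+\lceil\tau n\rceil)\le m$. Since $K\tau>1$, we have $nK\ge m/(1+\tau)^2$ for large $m$. The admissible set is open, so we may apply the construction to a slightly larger pair and take $\tau$ small. This proves (i). Part (ii) is proved in Appendix~B.
\end{IEEEproof}

\section{Random Erasure}

Under erasure, the strategy meets the lower bound that comes from a completely erased window.

\begin{Theorem}\label{thm:erasure}
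For the erasure channel,
\[
\lim_{m\to\infty}-\frac1m\log\mathcal E(m)=\log\frac1p.
\]
If $m_k/\log k\to c$ with $0<c\log(1/p)\le1$, then the optimal polynomial exponent is $c\log(1/p)$.
\end{Theorem}
\begin{IEEEproof}
Both divergences in \eqref{eq:Estar} are finite only when $Q$ is the point mass at the erasure symbol. So $E^*=\log(1/p)$, and Proposition~\ref{prop:ach} gives the upper bounds on the error probability.

The lower bounds follow from the argument of \cite[Theorem~1]{ZCPM}. All broadcasts heard by $a_k$ are erased with probability $p^{m_k}$, independently of the hypothesis and of $X_k$. Hence
\[
\mathbb P_e^k\ge p^{m_k}\int\min(\pi_0,\pi_1L_X)\,d\mathbb P_0^X,
\]
and the integral is positive.
\end{IEEEproof}

\section{Random Flipping}

Throughout this section the channel is a flipping channel.

\subsection{Bounded Memory}

\begin{Theorem}\label{thm:flip}
Call a pair of positive numbers $(E_0,E_1)$ achievable if, for all large $m$, some strategy with memory $m$ satisfies \eqref{eq:ach}. Every admissible pair is achievable, and every achievable pair is a limit of admissible pairs. Moreover,
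\[
\lim_{m\to\infty}-\frac1m\log\mathcal E(m)=E^*.
\]
\end{Theorem}

We prove the converse in a stronger form, which constrains only the average error over a long interval.

\begin{Prop}\label{prop:conv}
Let $E_0,E_1>0$. Suppose that for arbitrarily large $m$ there are a strategy and an interval $J$ of $N\ge e^{m\max(E_0,E_1)}$ nodes, each hearing at most $m$ predecessors, such that
\[
\frac1N\sum_{k\in J}\mathbb P_j(d_k\ne j)\le e^{-mE_j},\qquad j=0,1.
\]
Then, for all $Q$ and $j$, $D(Q\|V_j)<E_j$ implies $D(Q\|V_{1-j})\ge E_0+E_1$.
\end{Prop}
\begin{IEEEproof}
By symmetry, take $j=0$. Write $D_i=D(Q\|V_i)$ and $D^*=\max(D_0,D_1)$, and fix $0<\rho<(E_0-D_0)/4$. Limits below are taken as $m\to\infty$.

\emph{Step 1: Alert nodes.} Let $r_{i,k}$ be the conditional probability under $H_i$ that $d_k=1$, given the earlier broadcasts. It depends only on the broadcasts that $a_k$ hears, and the conditional law of $\hat d_k$ is $M_{r_{i,k}}$. Since $V_0$ is positive, we can choose $\delta\in(0,1/2)$ such that
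\begin{equation}
M_r(y)\le e^{\rho}M_{r'}(y)\quad\text{for all }r,r'\in[0,\delta],\ y\in\mathcal Y.
\label{eq:ratio}
\end{equation}
Call node $k$ \emph{alert} if $\max_i r_{i,k}>\delta$, and let $\mathcal A_k$ denote this event. By absolute continuity of the signal laws, there is $\eta>0$, independent of the strategy, such that $r_{0,k}\ge\eta$ on $\mathcal A_k$. Therefore
\begin{equation}
\mathbb P_0(\mathcal A_k)\le\mathbb P_0(d_k=1)/\eta,\qquad
\mathbb P_1(\mathcal A_k^c)\le2\,\mathbb P_1(d_k=0).
\label{eq:alert}
\end{equation}

Put $b_t=\sum_{s=t-m}^t\mathbb P_0(\mathcal A_s)$. Consider the law under which the broadcasts before $t-m$ follow $\mathbb P_0$ and the later ones are i.i.d.\ with law $V_0$. Decompose according to the first alert node in $[t-m,t]$ and apply \eqref{eq:ratio}. This shows that $\mathcal A_t$ has probability at most $e^{\rho m}b_t$ under that law. Thus the set of windows that make node $t$ alert has $V_0^{\otimes m}$-measure at most $e^{\rho m}b_t$. A second use of \eqref{eq:ratio} gives, for every history,
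\begin{equation}
\mathbb P_1\big(\mathcal A_{t-m}^c\cap\cdots\cap\mathcal A_{t-1}^c\cap\mathcal A_t\,\big|\,\hat d_1,\ldots,\hat d_{t-m-1}\big)\le e^{2\rho m}b_t.
\label{eq:wake}
\end{equation}

\emph{Step 2: A window drawn from $Q$ starts a long consensus on $0$.} Let $T=\lceil e^{m(E_0-3\rho)}\rceil$, so that $m=o(T)$ and $T=o(N)$. For $k$ in the middle half of $J$, let $\mathcal S_k$ be the event that no node in $[k,k+T]$ is alert. Define a law $\mathbb Q_k$ on broadcasts as follows. Those before $k-m$ follow $\mathbb P_0$, the next $m$ are i.i.d.\ with law $Q$, and those from $k$ onward follow the conditional laws of $\mathbb P_1$.

By Kolmogorov's inequality, with $\mathbb Q_k$-probability $1-o(1)$ all partial sums of $\log(Q/V_0)$ over the $m$ inserted broadcasts are at most $m(D_0+\rho)$. When this holds, the density of $\mathbb Q_k$ relative to $\mathbb P_0$, up to the first alert node in $[k-m,k+m]$, is at most $e^{m(D_0+3\rho)}$. If the first alert node from $k-m$ onward comes after $k+m$, then \eqref{eq:wake} applies. Hence
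\[
\mathbb Q_k(\mathcal S_k^c)\le o(1)+e^{m(D_0+3\rho)}(b_k+b_{k+m})+e^{2\rho m}\sum_{t=k}^{k+T}b_t.
\]
By \eqref{eq:alert}, the average of $b_{k+i}$ over the middle half of $J$ is $O(me^{-mE_0})$, uniformly in $0\le i\le T$. So the average of $\mathbb Q_k(\mathcal S_k^c)$ tends to zero, as does that of $\mathbb P_1(\mathcal A_{k-m}^c)$. For large $m$, at least $N/4$ indices $k$ therefore satisfy
\begin{equation}
\mathbb Q_k(\mathcal S_k)\ge3/4,\qquad \mathbb P_1(\mathcal A_{k-m})\ge1/2.
\label{eq:good}
\end{equation}

\emph{Step 3: Such windows occur under $H_1$.} Fix $k$ satisfying \eqref{eq:good}. Under $H_1$, the conditional probability of $\mathcal S_k$ given the broadcasts before $k$ is a function $g$ of the last $m$ of them. By \eqref{eq:good}, $g$ has mean at least $3/4$ under $Q^{\otimes m}$.

Now fix any history before $k-m$, and draw the next $m$ broadcasts from $Q^{\otimes m}$. The terms of
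\[
\sum_{s=k-m}^{k-1}\log\frac{Q(\hat d_s)}{M_{r_{1,s}}(\hat d_s)}
\]
are uniformly bounded. Their conditional means are $D(Q\|M_{r_{1,s}})$, which is at most $D^*$ by convexity. By Chebyshev's inequality for the martingale part, the sum is at most $m(D^*+\rho)$ outside a set of probability $1/4$, once $m$ is large. Changing measure on the complement of this set gives
\[
\mathbb P_1(\mathcal S_k\mid\hat d_1,\ldots,\hat d_{k-m-1})\ge\tfrac12e^{-m(D^*+\rho)}.
\]
The conditioning determines $\mathcal A_{k-m}$. So the event $\mathcal B_k=\mathcal A_{k-m}\cap\mathcal S_k$ has $\mathbb P_1(\mathcal B_k)\ge\frac14e^{-m(D^*+\rho)}$.

\emph{Step 4: Counting errors.} If $k+m\le k'\le k+T$, then $\mathcal B_k$ and $\mathcal B_{k'}$ are disjoint, since they disagree about node $k'-m$. Hence each node lies in at most $m$ of the intervals $[k,k+T]$ for which $\mathcal B_k$ occurs. No node in these intervals is alert. By \eqref{eq:alert},
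\[
2Ne^{-mE_1}\ge\sum_{t\in J}\mathbb P_1(\mathcal A_t^c)\ge\frac Tm\sum_k\mathbb P_1(\mathcal B_k)\ge\frac{NT}{16m}\,e^{-m(D^*+\rho)}.
\]
Letting $m\to\infty$ and then $\rho\to0$ gives $E_0+E_1\le D^*$. Since $D_0<E_0$, we must have $D^*=D_1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:flip}]
Admissible pairs are achievable by Proposition~\ref{prop:ach}. If a pair is achievable, then every positive pair that is smaller in both coordinates satisfies the hypothesis of Proposition~\ref{prop:conv}. So every such smaller pair is admissible. The statement about $\mathcal E(m)$ follows by applying the two propositions with $E_0=E_1$, since the priors contribute only constant factors and Proposition~\ref{prop:conv} needs only a subsequence of memory sizes.
\end{IEEEproof}

For symmetric flips the exponent is easy to evaluate. Here $D(r\|q)$ denotes the divergence between Bernoulli laws.

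\begin{Cor}
Suppose that each decision is flipped with probability $q\in(0,1/2)$, and let $C=-\log(2\sqrt{q(1-q)})$. Then $E^*=D(r\|q)$, where $r$ is the unique solution in $(q,1/2)$ of
\[
D(r\|1-q)=2D(r\|q).
\]
In particular, $\frac23C<E^*<C$.
\end{Cor}
\begin{IEEEproof}
By symmetry, we minimize $\max\{D(r\|q),\frac12D(r\|1-q)\}$, and we may restrict $r$ to $[q,1-q]$. On this interval the first term increases from zero and the second decreases to zero. At $r=1/2$ they equal $C$ and $C/2$. So they cross once, in $(q,1/2)$, and $E^*<C$. At the crossing, $3E^*=D(r\|q)+D(r\|1-q)$. This sum has its unique minimum $2C$ at $r=1/2$.
\end{IEEEproof}

\begin{rem}
For $q=0.1$, we have $E^*\approx0.349$. The benchmark is $C\approx0.511$, and the bound of order $q^m$ has exponent about $2.303$. Proposition~\ref{prop:conv} also shows that sacrificing selected nodes cannot improve the exponent of the long-run average error.
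\end{rem}

\subsection{Unbounded Memory}

When the memory grows, the network must also have enough time to recover from its early mistakes. This caps the gain from logarithmic memory.

\begin{Theorem}\label{thm:log}
If $m_k/\log k\to c\in(0,\infty)$, then the optimal polynomial exponent is $\min(cE^*,1)$.
\end{Theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:ach}(ii), it suffices to rule out $\mathbb P_e^k=O(k^{-a})$ for $a>\min(cE^*,1)$.

If $cE^*<1$, choose $E$ with $E^*<E<\min(a,1)/c$. Let $J=(N,2N]$ and $m=\max_{k\in J}m_k=(c+o(1))\log N$. The hypothesis of Proposition~\ref{prop:conv} holds with $E_0=E_1=E$, and its conclusion contradicts $E>E^*$.

Otherwise $a>1$. Choose $\rho>0$ with $4c\rho<a-1$, and define alert nodes as before. Inequality \eqref{eq:wake} holds for node $t$ with $m=m_t$, because its proof uses only the memory size of that node. By \eqref{eq:alert}, its right side is summable in $t$. Let $k'=k+\lceil2c\log k\rceil$. For large $k$, every $t>k'$ has $t-m_t\ge k$.

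Generate the broadcasts before $k$ under $\mathbb P_0$, and the others from the conditional laws of $\mathbb P_1$. By \eqref{eq:ratio} and \eqref{eq:wake}, the probability that some node from $k$ onward is alert is at most
\[
e^{\rho(k'-k)}\sum_{t=k}^{k'}\mathbb P_0(\mathcal A_t)+\sum_{t>k'}e^{2\rho m_t}b_t.
\]
This is less than $1$ for large $k$. Every finite history has positive probability under $H_1$. Hence, with positive $\mathbb P_1$-probability, no node from $k$ onward is alert. By \eqref{eq:alert}, $\mathbb P_1(d_t=0)$ does not tend to zero, which is a contradiction.
\end{IEEEproof}

\section{Concluding Remarks}

For both kinds of broadcast failure, the least memory that holds the long-run error probability below $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/E^*$ as $\varepsilon\to0$. Better private signals do not change this constant. Under erasure it is the constant that perfectly informed predecessors would give. Under symmetric flipping it is larger, because noise can forge a consensus and each attempt to check a consensus causes errors.

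Some questions remain. The quality of the signals enters the subexponential factor of the floor, which we have not determined. Our converse for flipping uses the positivity of the channel. For a one-sided channel a single dissent can be unforgeable, and the tails of the signal may then affect the exponent. Finally, our strategy relies on all successors hearing the same symbol, and we do not know the floor when links fail independently.

\appendices

\section{Proof of Lemma~\ref{lem:F}}

For $\Lambda>0$, let
\[
G_j^\Lambda(Q)=\min_{Q'}\big\{D(Q'\|V_j)+\Lambda\|Q-Q'\|\big\},\qquad F_j=\max(G_j^\Lambda-\tau,0).
\]
The function $G_j^\Lambda$ is convex and Lipschitz, vanishes at $V_j$, and is at most $D(\cdot\|V_j)$. This gives (a).

By lower semicontinuity, $G_j^\Lambda$ increases pointwise to $D(\cdot\|V_j)$ as $\Lambda\to\infty$. The divergence is finite on a compact face of the simplex and is continuous there. By Dini's theorem, the convergence is uniform on this face. The face contains a point with $D(Q\|V_j)>E_j$. Indeed, by \eqref{eq:adm} we may take $Q=V_{1-j}$ for a flipping channel, and the point mass at the erasure symbol for the erasure channel. So (b) holds for small $\tau$ and large $\Lambda$.

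Since the admissible set is open, for small $\tau$ no $Q$ has both $D(Q\|V_j)\le E_j+2\tau$ and $D(Q\|V_{1-j})\le E_0+E_1+\tau$. The compact sets
\[
\{G_j^\Lambda\le E_j+2\tau\}\cap\{G_{1-j}^\Lambda\le E_0+E_1+\tau\}
\]
therefore decrease to the empty set as $\Lambda\to\infty$. They are empty for large $\Lambda$, which gives (c).

\section{Proof of Proposition~\ref{prop:ach}(ii)}

Fix $0<E<\min(E^*,1/c)$. Use the construction with $E_0=E_1=E$, taking $\tau$ so small that $c(E+5\tau)<1$ and $7\tau<E$. The rules refer only to types and verdicts, so the frame length may vary. Give frame $t$
\[
n_t=\lceil c'\log(t+1)\rceil\ \text{data nodes},\qquad c'=\frac{c}{(K+1)(1+\tau)^2},
\]
and $\lceil\tau n_t\rceil$ probe nodes. The nodes of frame $t$ have indices $k=t^{1+o(1)}$, so for large $t$ they all hear the preceding $K$ frames. Let the finitely many earlier nodes decide $0$.

The proofs of \eqref{eq:rec} and \eqref{eq:err} involve a bounded number of consecutive frames. For large $t$, $n_t$ varies by at most $1$ over these frames, which affects only the $o(n)$ terms in those proofs. Hence, for large $t$,
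\[
x_{t+L}\le(1-t^{-\beta})x_t+t^{-\beta-\gamma},\qquad \beta=c'K(E+5\tau)<1,\quad \gamma=c'K(E-7\tau).
\]
Because $\beta<1$, there is $t_0$ such that for all $t\ge t_0$ and $A\ge2$,
\[
(1-t^{-\beta})At^{-\gamma}+t^{-\beta-\gamma}\le At^{-\gamma}\big(1-\tfrac12t^{-\beta}\big)\le A(t+L)^{-\gamma}.
\]
Induction gives $x_t=O(t^{-\gamma})$. By \eqref{eq:err} and its counterpart under $H_1$, we obtain $\mathbb P_e^k\le k^{-\gamma+o(1)}$. Finally, $\gamma\ge c(E-7\tau)/(1+\tau)^3$, which can be made arbitrarily close to $\min(cE^*,1)$.

\end{document}
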